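\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\st}[2]{\langle #1,#2\rangle}
\newcommand{\tail}{\overline{F}}
\newcommand{\TQ}{T_{\mathrm{Q}}}

\title{A Short Proof of the Gittins Queueing Time Formula\\
  for the Multistage M/G/1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multistage M/G/1 queue, each job passes through a finite acyclic network of preemptible stages, and the scheduler sees the job's stage and its age within that stage. Scully, Harchol-Balter, and Scheller-Wolf found an exact formula for the mean queueing time of the Gittins policy in this system. Their proof solves five continuous dynamic programs. Later tools give a shorter route, but it needs Palm calculus to account for jobs that lose priority and then regain it.

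We give an elementary proof in which such jobs need no accounting. Its central step is the product rule, applied along a sample path to two jobs at a time. The proof covers every load below~$1$ and arbitrary stage size distributions of finite mean. It uses one tie-breaking convention: jobs do not share the server while their priorities improve together. The same argument shows that the formula is the minimum mean queueing time among nonidling, nonanticipating policies that restart with each busy period.
\end{abstract}

\section{Introduction}

How long do jobs wait in an optimally scheduled M/G/1 queue? The answer depends on what the scheduler knows. Scully, Harchol-Balter, and Scheller-Wolf~\cite{multistage} answer the question for \emph{multistage jobs}, which reveal something about their remaining size each time they move from one stage to the next. The optimal policy is the \emph{Gittins policy}. The main result of~\cite{multistage}, Theorem~5.1, expresses its mean queueing time in terms of \emph{single-job profit} (SJP), an optimal stopping problem that involves one job and no queue.

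For deterministic job sizes, the theorem reduces to the Pollaczek--Khinchine formula. That formula has a familiar short proof: split the work in the system into a waiting part and a part in service, and use the fact that Poisson arrivals see time averages. The known routes to the general theorem are a good deal longer, so we ask:
\begin{quote}
Can the Gittins policy be analyzed \emph{as directly as first-come, first-served}?
\end{quote}
We show that, after two short lemmas about a single job, it can.

\subsection{Background and Challenges}
\label{sub:background}

The original proof~\cite{multistage} adds a ``bypass'' action to the queue and formulates five busy period optimization problems. It guesses their cost functions, checks each guess against a Hamilton--Jacobi--Bellman equation, and then rules out spurious solutions.

The shortest alternative we know of uses later tools of Scully, Grosof, and Harchol-Balter~\cite{mgk}; see also~\cite{mg1,thesis}. These concern a job's \emph{$r$-work}, the service it needs until it finishes or its priority is no longer better than a threshold~$r$. We have not seen the theorem derived this way in print, but it can be done in three steps.
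\begin{enumerate}
\item[(i)] Write the number of jobs as an integral of $r$-work over~$r$. This identity is known as \emph{WINE}.
\item[(ii)] Compute the mean $r$-work in the system from a \emph{work decomposition law}.
\item[(iii)] Rearrange the result into the stated formula.
\end{enumerate}
Steps (i) and~(iii) are calculations about one job. The queueing difficulty lies in step~(ii), and its source is \emph{recycling}: a job whose $r$-work has run out can acquire more when its priority improves, and nothing in the model bounds how often this happens. The decomposition law handles this by taking a stationary version of the system, forming the point process of recyclings and its Palm distribution, and applying the rate conservation law~\cite{miyazawa} to the square of the total $r$-work. One must then evaluate the resulting second-moment terms for new and recycled work. The tagged-job analysis of~\cite{soap} meets the same obstacle and treats it with server vacations.

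\subsection{Contributions}

Our observation is that recycling changes the square of a job's $r$-work but \emph{never changes the product of two different jobs' $r$-work}. Under the Gittins policy, when one job is recycled, the other's $r$-work is zero. Working only with such products removes all of the machinery in step~(ii). Specifically:
\begin{itemize}
\item We prove a sample-path \emph{pair law} for two jobs, using only the product rule (Section~\ref{sec:pair}).
\item We sum the pair law over a busy period to get \emph{one linear equation} for the waiting $r$-work, and we deduce the queueing time formula (Section~\ref{sec:analysis}).
\item We obtain \emph{optimality of the Gittins policy} from the same computation (Section~\ref{sec:takeaways}).
\end{itemize}
We keep steps (i) and~(iii) and prove them in full, along with the optimal stopping fact behind them (Section~\ref{sec:sjp} and Lemma~\ref{lem:calculus}). The only results we import are the mean number of jobs in an M/G/1 busy period, the renewal-reward theorem, Wald's identity, and the compensation formula for Poisson processes.

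\subsection{Related Work}

The model, SJP, and the theorem are due to~\cite{multistage}, and SJP descends from Whittle's retirement option~\cite{whittle80}. The idea of attributing delay to pairs of jobs also appears in~\cite{multistage}, where it motivates a guess for a cost function. Whittle~\cite{whittle05} treats exponential stages by dynamic programming.

The closest work to ours is~\cite{mgk,mg1}. We take the notion of $r$-work from there, and our Lemma~\ref{lem:wine} is the single-job form of WINE~\cite[Lemma~6.2]{mgk}, with essentially the same proof. Those papers already prove that the Gittins policy is optimal, for a more general job model. Their method has precursors in~\cite{gnm} and extends to multiple servers and renewal arrivals~\cite{mgk,hong}, which we do not consider.

The remaining ingredients have classical ancestors. Assigning a rectangle to each pair of jobs is an old device in deterministic sequencing~\cite{eastman}, and for ordinary work the summed pair law is a form of Kleinrock's conservation law~\cite{kleinrock}. Quadratic identities with cross terms appear in the analysis of Klimov's model~\cite{bpt}. Our averaging step follows the work-based derivation of the Pollaczek--Khinchine formula~\cite{brumelle}. What we add is that the pair identity holds exactly for $r$-work under the Gittins policy, however often jobs are recycled, and that this suffices for the theorem.

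\section{System Model}
\label{sec:model}

Jobs arrive at a unit-speed server in a Poisson process of rate~$\lambda$. They are i.i.d.\ and independent of the arrival times. Preemption and sharing of the server are free. We write $S$ for a job's total size and assume $\rho = \lambda\E[S] < 1$. Table~\ref{tab:notation} collects the main notation.

\subsection{Multistage Jobs}

A job moves through a finite set~$\mathcal{I}$ of \emph{stages} according to an acyclic Markov chain with transition probabilities~$p_{ij}$, and it finishes on reaching an additional stage~$z$. Stage~$i$ requires an independent positive amount of service, with distribution function~$F_i$, tail $\tail_i = 1 - F_i$, and finite mean. We do not assume that $F_i$ has a density. The first stage may be random.\footnote{In~\cite{multistage}, random choices of this kind are encoded by stages of size zero. Skipping such stages changes neither the queue nor the formula.}

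An unfinished job has \emph{state} $\xi = \st{i}{x}$ if it is in stage~$i$ and has received service~$x$ there, where $\tail_i(x) > 0$. We call $x$ the \emph{age}, and we write $S_\xi$ for the remaining size from state~$\xi$. A job's \emph{trajectory} is its state as a function of the service it has received. A subscript~$a$ in place of~$\xi$ denotes an average over the initial state of an arriving job.

Let $q_i$ be the probability that a job visits stage~$i$. The expected integral of a function $g \geq 0$ along one job's trajectory is
\begin{equation}
\label{eq:mu}
\int g(\xi)\,\mu(d\xi)
:= \sum_{i \in \mathcal{I}} \int_0^\infty q_i \tail_i(x)\, g(\st{i}{x})\,dx.
\end{equation}
The measure~$\mu$ so defined has total mass~$\E[S]$.

\subsection{Policies and Busy Periods}
\label{sub:policies}

A \emph{policy} serves job~$k$ at rate $u_k(t) \geq 0$ at time~$t$, with $u_k(t) = 0$ when the job is absent. The rates sum to~$1$ whenever the system is nonempty. They depend only on what has been observed so far in the current busy period, and possibly on independent randomization. In particular, given the history up to time~$t$, the rest of a job's trajectory has the law determined by its state.

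A job's \emph{queueing time} is its response time minus its size. Equivalently, it is the integral of $1 - u_k(t)$ over the job's stay. We follow a single busy period, whose jobs $1, \dots, N$ arrive at times $0 = t_1 < \dots < t_N$, and all sums over jobs range over these. We have $\E[N] = 1/(1 - \rho) < \infty$, and by the renewal-reward theorem, the mean queueing time is
\begin{equation}
\label{eq:renewal}
\E[\TQ]
= \frac{1}{\E[N]}\,
  \E\biggl[\int_0^\infty \sum_{k \text{ present at } t} (1 - u_k(t))\,dt\biggr].
\end{equation}

\begin{table}[t]
\centering
\caption{Summary of Notation}
\label{tab:notation}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\emph{Notation} & \emph{Description} & \emph{Defined in} \\
\midrule
$\mu$ & expected service a job receives in each state & \eqref{eq:mu} \\
$t_k$, $u_k(t)$ & arrival time and service rate of job $k$ & Section~\ref{sub:policies} \\
$V_\xi(r)$, $M_\xi$ & SJP function and index of state $\xi$ & Definition~\ref{def:sjp} \\
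$w_\xi(r)$ & mean $r$-work of a job in state $\xi$ & Definition~\ref{def:work} \\
$L_k(t)$ & actual $r$-work of job $k$ at time $t$ & Section~\ref{sec:pair} \\
\bottomrule
\end{tabular}
\end{table}

\section{Single-Job Profit: From Indices to Work}
\label{sec:sjp}

In this section we define the Gittins policy (Section~\ref{sub:gittins}) and prove the two facts about a single job that we need (Section~\ref{sub:work}).

\subsection{Definition of the Gittins Policy}
\label{sub:gittins}

Suppose we pay for a job's service at rate~$1$, earn a reward $r \geq 0$ if it finishes, and may give up at any time. A \emph{stopping policy}~$\pi$ names, for each stage, an age in $[0, \infty]$ at which we give up if that stage is still in progress.

\begin{definition}
\label{def:sjp}
For a job started in state~$\xi$, let $P_\pi$ be the probability that $\pi$ finishes it and $E_\pi$ the mean service that $\pi$ gives it. The \emph{SJP function} and \emph{index} of~$\xi$ are
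\[
V_\xi(r) = \sup_\pi\,(rP_\pi - E_\pi),
\qquad
M_\xi = \sup\{r \geq 0 : V_\xi(r) = 0\}.
\]
For a finished job we set $V_{\st{z}{0}}(r) = r$.
\end{definition}

As a supremum of lines with slopes in $[0,1]$, the function $V_\xi$ is nondecreasing and $1$-Lipschitz. We may give up at once or never, and no outcome earns more than $(r - S_\xi)^+$, so
\begin{equation}
\label{eq:bounds}
(r - \E[S_\xi])^+ \leq V_\xi(r) \leq \E[(r - S_\xi)^+] \leq r.
\end{equation}
We have $V_\xi(r) > 0$ exactly when some $\pi$ has $P_\pi/E_\pi > 1/r$. Thus $M_\xi$ is the reciprocal of the traditional Gittins index $\sup_\pi P_\pi/E_\pi$, and a smaller $M_\xi$ means better priority.

\begin{definition}
\label{def:gittins}
A \emph{Gittins policy} is a policy that almost surely satisfies the following.
\begin{enumerate}
\item[(G1)] At almost every time, only jobs of least index are served.
\item[(G2)] While two jobs are both present, the larger of their indices never decreases.
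\end{enumerate}
\end{definition}

Condition (G2) is a tie-breaking convention. It is automatic while a single job of least index holds the server, because the larger index in any pair then belongs to a waiting job. It also lets tied jobs share the server while their indices rise. What it forbids is sharing while their indices fall together.

Some such convention is needed, although~\cite{multistage} leaves it implicit. Two jobs with the same deterministic remaining size~$d$ could share the server without violating~(G1), but they would finish at times $2d$ and~$2d$ instead of $d$ and~$2d$. Corollary~\ref{cor:optimal} shows that our choice loses nothing: the formula holds for every tie-breaking rule under which the policy is optimal.

\subsection{Profit and Work}
\label{sub:work}

\begin{definition}
\label{def:work}
Fix $r > 0$. A job is \emph{profitable} if it is unfinished and its state~$\xi$ has $V_\xi(r) > 0$, or equivalently $M_\xi < r$. Its \emph{$r$-work} is the further service it needs until it is first not profitable. We write $w_\xi(r)$ for the mean $r$-work from state~$\xi$.
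\end{definition}

\begin{lemma}
\label{lem:stopping}
From any state, a job's trajectory has a first point at which the job is not profitable. Stopping at that point attains $V_\xi(r)$.
\end{lemma}

\begin{proof}
We use backward induction over the acyclic stages. Let $\xi = \st{i}{x}$, and put
\[
v = \sum_j p_{ij} V_{\st{j}{0}}(r) \geq 0,
\qquad
H(y) = vF_i(y) - \int_0^y \tail_i(y')\,dy'
\quad (0 \leq y \leq \infty).
\]
A policy with stopping age $y \geq x$ in stage~$i$ earns at most $(H(y) - H(x))/\tail_i(x)$. By induction, it earns exactly this if it follows the stated rule in later stages. The function $H$ is upper semicontinuous, so it has a smallest maximizer~$x^*$ on the compact interval $[x, \infty]$, and
\[
\tail_i(x)\,V_{\st{i}{x}}(r) = \max_{y \geq x} H(y) - H(x).
\]
The same formula at later ages shows that, as long as stage~$i$ lasts, the job is profitable at ages in $[x, x^*)$ and not at~$x^*$. So the stated rule uses the optimal stopping age~$x^*$.
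\end{proof}

In particular, a job is profitable exactly when its $r$-work is positive.

\begin{lemma}[Single-Job WINE~\cite{mgk}]
\label{lem:wine}
Every unfinished state~$\xi$ satisfies $w_\xi(r) \leq r$,
\begin{equation}
\label{eq:wine}
\frac{d}{dr}\,\frac{V_\xi(r)}{r} = \frac{w_\xi(r)}{r^2}
\quad\text{for almost every } r,
\qquad\text{and}\qquad
\int_0^\infty \frac{w_\xi(r)}{r^2}\,dr = 1.
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be the probability that the rule of Lemma~\ref{lem:stopping} finishes the job. The line $r' \mapsto r'p - w_\xi(r)$ lies below~$V_\xi$ and touches it at~$r$. Hence $w_\xi(r) = rp - V_\xi(r) \leq r$, and $p = V_\xi'(r)$ wherever the derivative exists. This gives the first identity. The second follows because $V_\xi(r)/r$ is locally Lipschitz on $(0, \infty)$ and, by~\eqref{eq:bounds}, tends to~$0$ as $r \to 0$ and to~$1$ as $r \to \infty$.
\end{proof}

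\section{The Pair Law}
\label{sec:pair}

We now return to the queue. Fix $r > 0$, and let $L_k(t)$ be the $r$-work of job~$k$ at time~$t$, taken to be~$0$ when the job is absent. This is the actual amount, read off the job's trajectory, so the scheduler need not know it. Figure~\ref{fig:pair} illustrates the following result.

\begin{theorem}[Pair Law]
\label{thm:pair}
Under any policy, any two jobs $k < \ell$ satisfy
\[
\int_0^\infty \bigl(u_k(t) L_\ell(t) + u_\ell(t) L_k(t)\bigr)\,dt
\geq L_k(t_\ell)\,L_\ell(t_\ell).
\]
Under a Gittins policy, equality holds.
\end{theorem}

\begin{proof}
The integrand vanishes before~$t_\ell$. Let $\tau \geq t_\ell$ be the first time at which the two jobs are not both profitable. On $[t_\ell, \tau]$, each job's $r$-work falls at its service rate, so the integrand is $-(L_k L_\ell)'$. The product $L_k L_\ell$ vanishes at~$\tau$, so the integral up to~$\tau$ is $L_k(t_\ell) L_\ell(t_\ell)$.

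Under a Gittins policy, nothing is added after~$\tau$. Indeed, if one job is served while the other is profitable, then both are profitable by~(G1). By~(G2), this cannot happen after~$\tau$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.1]
\fill[black!12] (0,0) -- (5,0) -- (5,2.6) -- (3.8,2.6) -- (3.8,1.6)
  -- (1.4,1.6) -- (1.4,0.7) -- (0,0.7) -- cycle;
\draw (0,0) rectangle (5,2.6);
\draw[very thick,->] (5,2.6) -- (3.8,2.6) -- (3.8,1.6)
  -- (1.4,1.6) -- (1.4,0.7) -- (0,0.7);
\fill (5,2.6) circle (2pt);
\node[right] at (5,2.6) {time $t_\ell$};
\node[left] at (0,0.7) {time $\tau$};
\node at (3.2,0.75) {$\int u_k L_\ell\,dt$};
\node at (1.8,2.1) {$\int u_\ell L_k\,dt$};
\node[below] at (2.5,0) {$L_k$};
\node[left] at (0,1.8) {$L_\ell$};
\end{tikzpicture}

\smallskip
\begin{minipage}{0.85\linewidth}
\small The point $(L_k, L_\ell)$ moves left when job~$k$ is served and down when job~$\ell$ is served. In whatever order this happens, the two areas fill the rectangle.
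\end{minipage}
\caption{The Pair Law}
\label{fig:pair}
\end{figure}

Let $W(t) = \sum_{k : t_k < t} L_k(t)$ be the $r$-work that an arrival at time~$t$ would find. While job~$k$ is present, the other jobs' rates sum to $1 - u_k$. Summing the pair law over all pairs therefore gives, under a Gittins policy,
\begin{equation}
\label{eq:summed}
\int_0^h \sum_k (1 - u_k(t)) L_k(t)\,dt
\leq \sum_{\ell : t_\ell \leq h} L_\ell(t_\ell)\,W(t_\ell),
\qquad\text{with equality for } h = \infty.
\end{equation}
For finite~$h$, we have used that a pair with $t_\ell > h$ contributes nothing before time~$h$.

\section{Response Time Analysis}
\label{sec:analysis}

Mean response time is $\E[S] + \E[\TQ]$, so it suffices to find mean queueing time. The following is Theorem~5.1 of~\cite{multistage}, where $B_\xi(r)$ is written $\Phi_{\mathrm{B}}[r](\xi)$. In this section, primes denote derivatives in~$r$, which exist almost everywhere.

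\begin{theorem}[Queueing Time Formula]
\label{thm:main}
In the multistage M/G/1 with $\rho < 1$, every Gittins policy (Definition~\ref{def:gittins}) has
\[
\E[\TQ]
= \sum_{i \in \mathcal{I}} \int_0^\infty\!\!\int_0^\infty
  \lambda q_i \tail_i(x)\,
  \frac{B_{\st{i}{x}}'(r)\,B_a'(r)}{s'(r)}\,dr\,dx,
\]
where
\[
\rho[r] = \lambda(r - V_a(r)),
\qquad
s(r) = \frac{r}{1 - \rho[r]},
\qquad
B_\xi(r) = \frac{r - V_\xi(r)}{1 - \rho[r]}.
\]
\end{theorem}

The proof has two parts:
\begin{itemize}
\item we average the pair law to express $\E[\TQ]$ in terms of mean $r$-work (Section~\ref{sub:average}), and
\item we integrate by parts to reach the stated form (Section~\ref{sub:calculus}).
\end{itemize}
Throughout, let $\sigma(r) = \lambda w_a(r)$ be the rate at which new jobs bring $r$-work. A job's $r$-work is at most its size, so $\sigma(r) \leq \rho < 1$.

\subsection{Averaging the Pair Law}
\label{sub:average}

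We use the \emph{compensation formula}~\cite[Chapter~VIII]{bremaud}. It says that if a Poisson process of rate~$\lambda$ on $(0, \infty)$ has points~$T_n$ with i.i.d.\ marks~$J_n$, then for any function $g \geq 0$ and any predictable process $Z \geq 0$,
\[
\E\Bigl[\sum_n g(J_n) Z(T_n)\Bigr]
= \lambda\,\E[g(J_1)]\;\E\Bigl[\int_0^\infty Z(t)\,dt\Bigr].
\]

\begin{proposition}
\label{prop:work}
Every Gittins policy has
\begin{equation}
\label{eq:work}
\E[\TQ]
= \int\!\!\int_0^\infty
  \frac{\sigma(r)}{1 - \sigma(r)}\cdot\frac{w_\xi(r)}{r^2}\,dr\,\mu(d\xi).
\end{equation}
\end{proposition}

\begin{proof}
Fix~$r$, and split $\E[\int_0^h W(t)\,dt]$ into a part in service and a waiting part:
\[
C_h = \E\biggl[\int_0^h \sum_k u_k L_k\,dt\biggr],
\qquad
D_h = \E\biggl[\int_0^h \sum_k (1 - u_k) L_k\,dt\biggr].
\]
Let $\xi_k(t)$ be the state of job~$k$ while it is present. By conditioning on the history up to time~$t$, we may replace $L_k(t)$ by $w_{\xi_k(t)}(r)$ in both expectations.

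\emph{The part in service.}
The integral $\int u_k(t)\,w_{\xi_k(t)}(r)\,dt$ is the integral of $w_\xi(r)$ along job~$k$'s trajectory, whatever the schedule. That trajectory is independent of the event $\{N \geq k\}$, so Wald's identity and~\eqref{eq:mu} give
\begin{equation}
\label{eq:C}
C_\infty = \E[N] \int w_\xi(r)\,\mu(d\xi) \leq \E[N]\,r\,\E[S] < \infty.
\end{equation}

\emph{The waiting part.}
Mark each arrival with its whole trajectory. Then $L_\ell(t_\ell)$ is a function of job~$\ell$'s mark, with mean~$w_a(r)$. The process $W(t)$ is predictable, since it involves only jobs that arrived strictly before~$t$, and it vanishes after the busy period. Applying the compensation formula to~\eqref{eq:summed} yields
\begin{equation}
\label{eq:linear}
D_h \leq \sigma(r)\,(C_h + D_h),
\qquad\text{with equality for } h = \infty.
\end{equation}
For finite~$h$, the bound $w_\xi(r) \leq r$ gives $D_h \leq rh(1 + \lambda h) < \infty$, so $(1 - \sigma(r)) D_h \leq \sigma(r) C_\infty$. Letting $h \to \infty$ shows that $D_\infty$ is finite. We may thus solve the equality in~\eqref{eq:linear}:
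\begin{equation}
\label{eq:D}
D_\infty = \frac{\sigma(r)}{1 - \sigma(r)}\,C_\infty.
\end{equation}

\emph{Integrating over~$r$.}
Multiply job~$k$'s term in~\eqref{eq:renewal} by $1 = \int_0^\infty w_{\xi_k(t)}(r)\,r^{-2}\,dr$, which is~\eqref{eq:wine}. By Tonelli's theorem,
\begin{equation}
\label{eq:integrate}
\E[\TQ] = \frac{1}{\E[N]} \int_0^\infty \frac{D_\infty(r)}{r^2}\,dr.
\end{equation}
Substituting \eqref{eq:D} and~\eqref{eq:C} gives~\eqref{eq:work}.
\end{proof}

\subsection{Recovering the Stated Formula}
\label{sub:calculus}

What remains is calculus. The integration by parts below is the classical one behind the fact that the identity minus the Ces\`aro averaging operator is an isometry of $L^2(0, \infty)$~\cite{bhs}.

\begin{lemma}
\label{lem:calculus}
For every unfinished state~$\xi$,
\[
\int_0^\infty \frac{B_\xi'(r)\,B_a'(r)}{s'(r)}\,dr
= \int_0^\infty \frac{w_\xi(r)\,w_a(r)}{r^2\,(1 - \sigma(r))}\,dr.
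\]
\end{lemma}

\begin{proof}
By~\eqref{eq:bounds}, $0 \leq \rho[r] \leq \rho$. The functions $r - V_\xi$ and $r - V_a$ are nonnegative, nondecreasing, and Lipschitz, so $B_\xi$, $B_a$, and~$s$ are nondecreasing and locally Lipschitz. We have $B_\xi/s = 1 - V_\xi/r$ and $1/s = 1/r - \lambda + \lambda V_a/r$. Differentiating with~\eqref{eq:wine} gives
\[
\Bigl(\frac{B_\xi}{s}\Bigr)' = -\frac{w_\xi}{r^2},
\qquad
\Bigl(\frac{B_a}{s}\Bigr)' = -\frac{w_a}{r^2},
\qquad
\frac{s'}{s^2} = \frac{1 - \sigma}{r^2} > 0.
\]
Therefore
\[
\frac{B_\xi' B_a'}{s'} - \Bigl(\frac{B_\xi B_a}{s}\Bigr)'
= \frac{s^2}{s'}\Bigl(\frac{B_\xi}{s}\Bigr)'\Bigl(\frac{B_a}{s}\Bigr)'
= \frac{w_\xi w_a}{r^2 (1 - \sigma)},
\]
where the first equality is seen by expanding both sides. Now integrate over $(0, \infty)$. The boundary terms vanish because, by~\eqref{eq:bounds},
\[
0 \leq \frac{B_\xi B_a}{s}
= \frac{(r - V_\xi)(r - V_a)}{r\,(1 - \rho[r])}
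\leq \frac{1}{1 - \rho}\min\Bigl\{r,\ \frac{\E[S_\xi]\,\E[S]}{r}\Bigr\}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply the identity of Lemma~\ref{lem:calculus} by~$\lambda$ and integrate against~$\mu$. By~\eqref{eq:mu}, the left side becomes the claimed formula. By Proposition~\ref{prop:work}, the right side becomes~$\E[\TQ]$.
\end{proof}

\section{Takeaways from the Proof}
\label{sec:takeaways}

\subsection{Optimality Needs No Separate Argument}

We have not assumed that the Gittins policy is optimal. This follows from the inequality in the pair law.

\begin{corollary}
\label{cor:optimal}
The formula in Theorem~\ref{thm:main} is the minimum of $\E[\TQ]$ over the policies of Section~\ref{sub:policies}. In particular, it is the mean queueing time of every optimal such policy, however that policy breaks ties.
\end{corollary}

\begin{proof}
Equations \eqref{eq:C} and~\eqref{eq:integrate} hold under any policy. Summing the inequality in Theorem~\ref{thm:pair} and applying the compensation formula gives $D_\infty \geq \sigma(r)(C_\infty + D_\infty)$. So \eqref{eq:D} holds with ``$\geq$'', whether or not $D_\infty$ is finite, and the formula is a lower bound. Any Gittins policy attains it, and Appendix~\ref{app:construction} constructs one.
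\end{proof}

\subsection{Reading the Formula}

By Lemma~\ref{lem:wine}, $w_\xi(r)/r^2$ is a probability density in~$r$. Thus \eqref{eq:work} charges each unit of service in state~$\xi$ an average of the factors $\sigma(r)/(1 - \sigma(r))$. Each factor is at most $\rho/(1 - \rho)$, so $\E[\TQ] \leq \rho\,\E[S]/(1 - \rho)$, which is finite even if $S$ has infinite variance.

As a check, suppose every job has deterministic size~$d$. A job with remaining size~$y$ has $r$-work $y\mathbf{1}\{r > y\}$, and $\sigma(r) = \rho\mathbf{1}\{r > d\}$. Then \eqref{eq:work} gives
\[
\E[\TQ]
= \frac{\rho}{1 - \rho}\int_0^d\!\!\int_d^\infty \frac{y}{r^2}\,dr\,dy
= \frac{\rho d}{2(1 - \rho)},
\]
the Pollaczek--Khinchine value for the M/D/1 queue.

\section{Conclusion}

We have derived the queueing time formula for multistage jobs from one sample-path fact. Under the Gittins policy, once two jobs have both arrived, the product of their $r$-work decreases to zero and stays there. Summing over pairs gives a linear equation for the waiting $r$-work, and WINE turns its solution into queueing time. Recycled jobs never enter the calculation, so it needs no dynamic program for the queue, no work decomposition law, and no second moments.

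\appendix

\section{Formal Construction of a Gittins Policy}
\label{app:construction}

That the Gittins policy can be run in continuous time is taken for granted in~\cite{multistage}. For completeness, we check that Definition~\ref{def:gittins} can always be met. The proof of Theorem~\ref{thm:main} does not use this appendix. The construction raises a common threshold, in the manner of index strategies for continuous-time bandits~\cite{km}.

We restart the construction at every arrival, so it suffices to schedule a fixed set of jobs from time~$0$. Call the service a job has received since then its \emph{position}, and give finished jobs index~$\infty$. Let $Y_k(r)$ be the $r$-work of job~$k$ at time~$0$, with $Y_k(r) = 0$ for $r \leq 0$. It is nondecreasing in~$r$, and the following hold almost surely.
\begin{itemize}
\item We have $Y_k(0+) = 0$, because $\E[Y_k(r)] \leq r$. For large~$r$, $Y_k(r)$ is the whole remaining size, because this event has probability at least $V_\xi(r)/r \to 1$.
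\item The job's index is less than~$r$ at positions before $Y_k(r)$, and at least~$r$ at $Y_k(r)$. It is also at least~$r$ at $Y_k(r+)$, because a profitable job stays profitable for a positive amount of service.
\end{itemize}

\paragraph{No two jobs have a common left jump.}
Fix $r > 0$ and a stage, and write $H_r$ and $x^*(r)$ for the objects in the proof of Lemma~\ref{lem:stopping}. The stopping age $x^*$ is nondecreasing in~$r$. As $r' \uparrow r$, we have $H_{r'} \to H_r$ uniformly, so $H_r(x^*(r')) \to \max H_r$. Upper semicontinuity then gives $x^*(r-) = x^*(r)$.

If the stage size has an atom at $x^*(r)$, then in fact $x^*(r') = x^*(r)$ for $r' < r$ close to~$r$. This is because either $v > 0$ and $H_r$ jumps up at $x^*(r)$, or $v = 0$ and $x^*(r)$ is the starting age. If there is no such atom, the stage almost surely does not end at exactly $x^*(r)$. In both cases $Y_k(r-) = Y_k(r)$ almost surely. The jobs are independent and each $Y_k$ has countably many jumps. So almost surely, for every~$r$, at most one job has $Y_k(r-) < Y_k(r)$.

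\paragraph{The schedule.}
For each~$r$, the vector of positions equals $Y(r)$ at time $\sum_k Y_k(r)$. At a jump of~$Y$, we move from $Y(r-)$ to $Y(r)$ and then to $Y(r+)$, each time serving the jobs one by one in order of arrival. The positions are nondecreasing and sum to the elapsed time, so they have rates summing to~$1$. The schedule uses only observed information, because each $Y_k(r)$ is a first entrance time of job~$k$'s trajectory.

\paragraph{Verification.}
Define the \emph{level} at time~$t$ as $r(t) = \inf\{r : \sum_k Y_k(r) > t\}$. It is nondecreasing, and at level~$r$ the positions lie between $Y(r-)$ and $Y(r+)$. Two facts hold at level~$r$.
\begin{enumerate}
\item[(a)] At most one job has index less than~$r$, and such a job is served alone. Indeed, every job other than the one crossing a jump sits at $Y_k(r)$ or $Y_k(r+)$.
\item[(b)] A job of index $c > r$ does not move while the level is below~$c$. Indeed, its position is already at least $Y_k(c)$, and at any level $r' < c$ it is at most $Y_k(r'+) \leq Y_k(c)$.
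\end{enumerate}
In~(b), the job's position equals $Y_k(r')$ for every rational $r' \in (r, c)$. There are countably many such positions, so the total service given to jobs with index above the level is zero. Together with~(a), this proves~(G1).

For~(G2), suppose the larger index of two jobs is~$c$ at some time, and consider a later time. If the level is then below~$c$, the job of index~$c$ has not moved, by~(b). Otherwise, one of the two jobs has index at least~$c$, by~(a).

\end{document}
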